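\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Adaptive efficient robust estimation for autoregressive models
without stability conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
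\maketitle

\begin{abstract}
We estimate the function $S$ in the autoregression $y_j=S(j/n)y_{j-1}+\xi_j$
under the robust quadratic risk. Arkoun, Brua and Pergamenshchikov found the
Pinsker constant for this problem when $|S|\le 1-\e$, the Sobolev regularity is
an integer $k\ge2$ and the noise is sub-Gaussian. We remove the stability
condition, so that the process may have unit root and explosive periods. We
also allow every real $k>1/2$ and noise with only two moments. A single
adaptive sequential procedure attains the exact minimax constant, both on whole
Sobolev balls and locally at every function. The constant is of a new type: the
noise intensity is the integral of $1-S^2$ over only those times at which all
earlier explosive growth has died out. It therefore depends on the direction of
time. We also determine exactly how fast this intensity may tend to zero if
adaptive efficient estimation is to remain possible.
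\end{abstract}

\noindent{\bf MSC:} primary 62G08, secondary 62G05, 62M10.

\noindent{\bf Keywords:} Explosive autoregression; Unit root; Sequential
estimation; Model selection; Pinsker constant; Asymptotic efficiency.

\section{Introduction}

\subsection{Problem and motivations}

Suppose that we observe
\begin{equation}\label{model}
y_j=S(x_j)\,y_{j-1}+\xi_j,\qquad x_j=j/n,\qquad 1\le j\le n .
\end{equation}
Here $y_0$ is a fixed constant, $S$ is an unknown function on $[0,1]$, and the
$\xi_j$ are i.i.d.\ with an unknown law $\p$ from a class $\cP$. (Any other
interval reduces to $[0,1]$ by an affine change of variable.) The big data
model $S=\sum_{i\le q}\beta_i\psi_i$, with $q$ unknown and possibly larger than
$n$, is a special case. An estimator $\wh S_n$ is judged by the risks
$$
\cR_\p(\wh S_n,S)=\E_{\p,S}\|\wh S_n-S\|^2
\quad\mbox{and}\quad
\cR^*(\wh S_n,S)=\sup_{\p\in\cP}\cR_\p(\wh S_n,S),
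$$
where $\|\cdot\|$ is the norm of $L_2[0,1]$. We write $(\cdot,\cdot)$ for the
inner product and $|\cdot|_*$ for the uniform norm.

The closest earlier work is that of Arkoun, Brua and Pergamenshchikov
\cite{ABP21}, which builds on \cite{AP16,ABP19}. They show that on a Sobolev
ball of regularity $k$ and size $r$ the robust risk, divided by
\begin{equation}\label{old}
\Big(\frac1n\int_0^1(1-S^2(x))\,dx\Big)^{2k/(2k+1)},
\end{equation}
has the constant of Pinsker \cite{Pi80} as its asymptotic minimax value, and
that an adaptive procedure attains it. They assume that $|S|_*\le1-\e$ and
$|\dot S|_*\le L$, that $k\ge2$ is an integer, and that the noise has a
sub-Gaussian density. Their lower bound uses a prior concentrated near $S=0$.

The minimax rates of Moulines, Priouret and Roueff \cite{MPR05} also require
stability, and the asymptotic equivalence theory of Butucea, Meister and Rohde
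\cite{BMR24} concerns locally stationary Gaussian processes. Outside this
framework, Andrews and Li \cite{AL24} construct pointwise confidence intervals
when $S$ may reach $1$ but not exceed it. Bykhovskaya and Phillips \cite{BP18}
give limit theory for time varying coefficients that are local to unity. The
literature on bubbles, see for example \cite{KS21}, treats an explosive period
followed by a collapse, mainly for testing and dating. We know of no exact
minimax result for \eqref{model} without stability.

Our purpose is to give such a result. The expression \eqref{old} can be negative
when $|S|$ exceeds $1$, and replacing $1-S^2$ by its positive part does not give
the right answer either. Indeed, after an explosive period the process stays
exponentially large for some time, and during that time $S$ is observed almost
without noise even where $|S|<1$. We show that the correct noise intensity is
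\begin{equation}\label{intensity}
\vs_n(S)=\frac1n\sum_{j=1}^n\frac1{v_j},\qquad v_j=v_j(S)=\E_{\p,S}\,y_j^2 .
\end{equation}
For all real $k>1/2$, and for noise with two moments, we obtain the following.
\begin{itemize}
\item One adaptive procedure satisfies Pinsker's upper bound with intensity
$\vs_n(S)$, uniformly over Sobolev balls with no constraint on $|S|_*$
(Theorem \ref{Th.up}).
\item The matching lower bound holds locally around every function, and the
local constant is explicit (Theorems \ref{Th.low} and \ref{Th.loc}).
\item The efficiency theorem of \cite{ABP21} extends, for all $k$ and $r$ at
once, to the classes $\{\vs_n(S)\ge\gamma_n\}$ if and only if
$\gamma_n=n^{-o(1)}$ (Corollary \ref{Co.eff} and Theorem \ref{Th.nec}).
\end{itemize}

\subsection{Main tools}

As in \cite{ABP19,ABP21}, we first reduce \eqref{model} by a sequential method
to a regression with martingale noise. The thresholds used there come from the
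stationary variance $1/(1-S^2)$, which is no longer available. Instead we place
the ratios $y_j/y_{j-1}$ on a predictable random clock driven by the discounted
observed information. Measuring time by observed information is an idea of
sequential analysis, see Lai and Siegmund \cite{LS83} and Shiryaev and Spokoiny
\cite{SS97}. Predictable weights are used to remove bias in parametric models
in \cite{DMST18,YKZ23}. The particular clock used here stays close to real time
and yields the sharp variance in all regimes.

We then apply blockwise shrinkage, which is due to Efromovich and Pinsker
\cite{EP84}, in the weakly geometric Stein form of Cavalier and Tsybakov
\cite{CT01}. The noise level is estimated from high frequencies, as in
Galtchouk and Pergamenshchikov \cite{GP09}. For the lower bound we follow
\cite{ABP21} in using the van Trees inequality \cite{GL95}, but we modulate
Pinsker's prior by the local noise level. That the noise level enters through
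its integral is familiar from heteroscedastic regression \cite{EP96}. The
impossibility theorem uses a two point argument of the type of Brown and Low
\cite{BL96}.

\subsection{Organization of the paper}

Sections \ref{sec:Seq} and \ref{sec:Ms} define the procedure. The main results
are stated in Section \ref{sec:Main} and illustrated in Section \ref{sec:Ex}.
Section \ref{sec:VT} gives the form of the van Trees inequality that we need.
Lower bounds are proved in Section \ref{sec:Low} and upper bounds in Section
\ref{sec:Up}. Auxiliary results are proved in the Appendix.

\section{Sequential estimation method}\label{sec:Seq}

The class $\cP=\cP_n$ may depend on $n$. We assume the following throughout.

\medskip\noindent
$\mathbf H_1$: {\em Every law in $\cP_n$ has mean $0$ and variance $1$, the
standard Gaussian law $\p_0$ belongs to $\cP_n$, and for every $b>0$}
$$
\lim_{n\to\infty}\ \sup_{\p\in\cP_n}\E_\p\,\xi_1^2\,\Ind_{\{|\xi_1|>n^b\}}=0 .
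$$
The limit relation holds for any fixed family with uniformly integrable
$\xi_1^2$. It also holds for the class of \cite{ABP21}, in which
$\E\xi_1^4\le n^{o(1)}$. No density is required. The moments in
\eqref{intensity} do not depend on $\p$, since
\begin{equation}\label{rec}
v_0=y_0^2,\qquad v_j=1+S^2(x_j)\,v_{j-1}.
\end{equation}
In particular $0<\vs_n(S)\le1$.

Let $e_l(x)=e^{2\pi\mathrm{i}lx}$, $l\in\mathbb Z$. For real $k>1/2$ fix weights
$a_l=a_{-l}>0$ such that $a_l/(2\pi l)^{2k}\to1$ as $l\to\infty$. For integer
$k$ one may take $a_l=\sum_{i=0}^k(2\pi l)^{2i}$, as in \cite{ABP21}. Let $H^k$
be the space of real continuous $1$-periodic functions with
$$
\|f\|_k^2=\sum_{l}a_l\,|(f,e_l)|^2<\infty ,
$$
and put
$$
k_1=\frac{2k}{2k+1},\qquad \kappa=\min(k,1),\qquad\alpha=\kappa-\frac12 .
$$
Note that $k_1<\kappa$. We denote by $\cK$ an arbitrary bounded subset of $H^k$.
By the Sobolev embedding, its elements are uniformly bounded and uniformly
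H\"older with exponent $\alpha$. Constants $C$, terms $o(1)$ and the phrase
``for large $n$'' are always uniform in $S\in\cK$ and $\p\in\cP_n$.

We now define the clock. Set
$$
m=\sqrt n,\qquad n'=n-2m\ln n,\qquad h=\frac{3\ln n}{\sqrt n},\qquad
\delta=\frac1{\ln n}.
$$
The discounted information, capped at $n^2$, is
\begin{equation}\label{R}
R_0=n^2,\qquad R_j=\min\big(n^2,\ e^{-1/m}R_{j-1}+y_{j-1}^2\big).
\end{equation}
Let $\tau=\inf\{j\ge1:R_j<m/4\}$ and $\Gamma=\{\tau>n\}$, and put
\begin{equation}\label{clock}
W_j=j+m\ln\frac{R_j}{n^2},\qquad
t_j=\min\Big(1,\frac{W_{j\wedge(\tau-1)}}{n'}\Big),\qquad I_j=(t_{j-1},t_j].
\end{equation}
The sequence $(W_j)$ starts at $0$ and is nondecreasing. The interval $I_j$ is
empty if $y_{j-1}=0$ or $j\ge\tau$, and terms with empty $I_j$ are understood to
be zero. Define
$$
Y(x)=\sum_{j=1}^n\frac{y_j}{y_{j-1}}\,\Ind_{I_j}(x),\qquad
w_j=\frac{|I_j|}{y_{j-1}},\qquad
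\sigma^2=\frac1{n^2}+\sum_{j=1}^nw_j^2 .
$$
Both $I_j$ and $w_j$ are predictable, that is, they are functions of
$\xi_1,\dots,\xi_{j-1}$.

\begin{proposition}\label{Pr.path}
For large $n$ the following holds for every trajectory.

{\rm(a)} $I_j\subset[x_j-h,x_j+h]$, and on $\Gamma$ the intervals
$I_1,\dots,I_n$ partition $(0,1]$.

{\rm(b)} For $0\le i<i'\le n\wedge(\tau-1)$,
\begin{equation}\label{tele}
\sum_{j=i+1}^{i'}w_j^2\le\Big(\frac m{n'}\Big)^2
\Big(\frac1{R_i}+(e^{1/m}-1)\sum_{j=i}^{i'-1}\frac1{R_j}\Big).
\end{equation}

{\rm(c)} $\sigma^2\le C/n$, and for all real smooth $1$-periodic functions
$T_1,\dots,T_n$,
\begin{equation}\label{bessel}
\sum_{j=1}^nw_j^2\sup_{I_j}T_j^2\le
\frac Cn\int_0^1\max_{j}\big(T_j^2(u)+h^2\dot T_j^2(u)\big)\,du .
\end{equation}
\end{proposition}

\begin{proof}
(a) For $j<\tau$ we have $j-2m\ln n\le W_j\le j$. Hence $t_n=1$ on $\Gamma$.
Moreover, $x\in I_j$ implies $(j-1-2m\ln n)/n\le x\le j/n'$, so that
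$|x-x_j|\le h$.

(b) Let $R'=e^{-1/m}R_{j-1}$. Then $W_j-W_{j-1}=m\int_{R'}^{R_j}du/u$ and
$0\le R_j-R'\le y_{j-1}^2$. By the Cauchy--Schwarz inequality,
$(W_j-W_{j-1})^2\le m^2y_{j-1}^2(1/R'-1/R_j)$. Thus
$w_j^2\le(m/n')^2(e^{1/m}/R_{j-1}-1/R_j)$, and we sum over $j$.

(c) Since $R_j\ge m/4$ for $j<\tau$, the right side of \eqref{tele} is at most
$C(m+i'-i)/n^2$. This gives $\sigma^2\le C/n$, and also
$\sum_jw_j^2\Ind_{\{|x_j-u|\le h\}}\le Ch/n$ for every $u$. Now
\eqref{bessel} follows from (a) and the inequality
$\sup_{[x-h,x+h]}T^2\le h^{-1}\int_{x-h}^{x+h}(T^2+4h^2\dot T^2)\,du$.
\end{proof}

On $\Gamma$ we have obtained the regression model
\begin{equation}\label{reg}
Y=S+Z+\varpi,\qquad Z=\sum_{j=1}^nw_j\,\xi_j\,\frac{\Ind_{I_j}}{|I_j|},\qquad
\varpi=\sum_{j=1}^n(S(x_j)-S)\,\Ind_{I_j}.
\end{equation}
Put $\omega_S(x)=\sup_{|u-x|\le h}|S(u)-S(x)|$. Part (a) and Lemma \ref{Le.mod}
give
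\begin{equation}\label{varpi}
\|\varpi\|\le\|\omega_S\|\le Cn^{-\kappa/2}\ln^2n .
\end{equation}
The central property of the clock is the following. It is proved in Section
\ref{sec:Up}.

\begin{proposition}\label{Pr.var}
Let $\e,b>0$. For large $n$, all $S\in\cK$ and all $\p\in\cP_n$,
$$
\P_{\p,S}(\Gamma^c)\le\frac1n\qquad\mbox{and}\qquad
n\,\E_{\p,S}\,\sigma^2\le(1+\e)\,\vs_n(S)+n^{b-\kappa/2}.
$$
\end{proposition}

\begin{remark}
No preliminary estimator of $S$ is used, and no decision is made about the
regime of the process. In a stationary period $|I_j|$ is nearly proportional to
$y_{j-1}^2$, as in least squares. When $|y_{j-1}|$ stays above $n$, the cap in
\eqref{R} is active and all ratios receive equal weight.
\end{remark}

\section{Model selection}\label{sec:Ms}

Let $d=\lfloor\sqrt n/\ln^2n\rfloor$. We split $\{|l|\le d\}$ into blocks $B$,
namely $\{0\}$ and the nonempty sets
$\{l:(1+\delta)^{\nu-1}\le|l|<(1+\delta)^\nu,\ |l|\le d\}$, $\nu\ge1$. There are
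at most $C\ln^2n$ blocks. We also use the set $B_*=\{d<|l|\le2d\}$. Let $\Pi_B$
be the orthogonal projection onto the span of $(e_l)_{l\in B}$.

Let $\Lambda$ be the set of vectors $(\lambda_l)_{|l|\le d}$ with entries in
$[0,1]$ that are constant on each block. Define
$$
\wh S_\lambda=\Ind_\Gamma\sum_{|l|\le d}\lambda_l\,(Y,e_l)\,e_l,\qquad
\wh\sigma^2=\frac{\|\Pi_{B_*}Y\|^2}{(1-\delta)|B_*|}+3\delta\sigma^2 .
$$
The model selection procedure is
\begin{equation}\label{proc}
\wh S_*=\wh S_{\wh\lambda},\qquad
\wh\lambda=\operatorname*{argmin}_{\lambda\in\Lambda}
\sum_{|l|\le d}\big((1-\lambda_l)^2|(Y,e_l)|^2+2\lambda_l\,\wh\sigma^2\big).
\end{equation}
Explicitly, $\wh\lambda_l=(1-|B|\wh\sigma^2/\|\Pi_BY\|^2)_+$ for $l\in B$. The
procedure depends only on $n$ and the data. Write $\theta_l=(S,e_l)$.

\begin{theorem}\label{Th.or}
For large $n$, all $S\in\cK$ and all $\p\in\cP_n$,
$$
\cR_\p(\wh S_*,S)\le(1+\delta)\min_{\lambda\in\Lambda}\sum_{|l|\le d}
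\Big((1-\lambda_l)^2|\theta_l|^2+(\lambda_l^2+12\delta\lambda_l)\,
\E_{\p,S}\,\sigma^2\Big)+\frac{C\ln^5n}{n^\kappa}.
$$
\end{theorem}

This oracle inequality is proved in Section \ref{sec:Up}.

\section{Main results}\label{sec:Main}

For $k>1/2$, $r>0$ and $S_0\in H^k$ consider the balls
$$
\cW_{k,r}(S_0)=\{S\in H^k:\|S-S_0\|_k^2\le r\},\qquad \cW_{k,r}=\cW_{k,r}(0).
$$
They are not intersected with any stability set. The Pinsker constant and the
normalizing factor are
$$
\mathbf l_k(r)=((2k+1)r)^{1/(2k+1)}\Big(\frac{k}{\pi(k+1)}\Big)^{k_1}
\quad\mbox{and}\quad
\Upsilon_{n,k}(S)=\Big(\frac n{\vs_n(S)}\Big)^{k_1}.
$$
Infima over $\wh S_n$ are taken over all estimators. We begin with the lower
bound.

\begin{theorem}\label{Th.low}
Let $(S_n)$ be bounded in $H^k$, and suppose that $n^b\vs_n(S_n)\to\infty$ for
every $b>0$. For $\rho>0$ put
$$
\mathcal U_n=\big\{S\in\cW_{k,r}(S_n):\ |S-S_n|_*\le\rho,\ \
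|\vs_n(S)/\vs_n(S_n)-1|\le\rho\big\}.
$$
Then
$$
\liminf_{n\to\infty}\ \Upsilon_{n,k}(S_n)\,\inf_{\wh S_n}\
\sup_{S\in\mathcal U_n}\cR^*(\wh S_n,S)\ge\mathbf l_k(r).
$$
\end{theorem}

\begin{theorem}\label{Th.up}
Let $k>1/2$, $r>0$, $S_0\in H^k$ and $\e,b>0$. For large $n$ the procedure
\eqref{proc} satisfies
$$
\cR^*(\wh S_*,S)\le(1+\e)\,\mathbf l_k(r)
\Big(\frac{\vs_n(S)}n\Big)^{2k/(2k+1)}+n^{\,b-\min(k,1)}
\qquad\mbox{for all }S\in\cW_{k,r}(S_0).
$$
\end{theorem}

For a sequence $0<\gamma_n\le1/2$ put
$\cW^\gamma_{k,r}=\{S\in\cW_{k,r}:\vs_n(S)\ge\gamma_n\}$, and consider the
following condition.

\medskip\noindent
$\mathbf H_2$: {\em $n^b\gamma_n\to\infty$ for every $b>0$.}

\begin{corollary}\label{Co.eff}
Under $\mathbf H_2$ the procedure \eqref{proc} is efficient for all $k>1/2$ and
$r>0$:
$$
\lim_{n\to\infty}\inf_{\wh S_n}\sup_{S\in\cW^\gamma_{k,r}}
\Upsilon_{n,k}(S)\,\cR^*(\wh S_n,S)
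=\lim_{n\to\infty}\sup_{S\in\cW^\gamma_{k,r}}
\Upsilon_{n,k}(S)\,\cR^*(\wh S_*,S)=\mathbf l_k(r).
$$
The same equalities hold on the whole ball $\cW_{k,r}$ with $n^{k_1}$ in place of
$\Upsilon_{n,k}(S)$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem \ref{Th.up}, since $k_1<\kappa$ and
$\vs_n\le1$. For the lower bounds apply Theorem \ref{Th.low} with $S_n=0$ and
$\rho=1/2$, noting that $\vs_n(0)=1$.
\end{proof}

Condition $\mathbf H_2$ cannot be weakened, even if one asks only for the right
order of the risk.

\begin{theorem}\label{Th.nec}
If $\mathbf H_2$ fails, then there is an integer $k\ge2$ for which no sequence of
estimators satisfies
\begin{equation}\label{nec}
\limsup_{n\to\infty}\sup_{S\in\cW^\gamma_{k',r}}
\Upsilon_{n,k'}(S)\,\cR_{\p_0}(\wh S_n,S)<\infty
\qquad\mbox{for all }k'\in\{k,k+1\}\mbox{ and }r>0 .
\end{equation}
\end{theorem}

We now identify the limiting intensity. For continuous $S$ let
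$$
\cE(S)=\Big\{x\in(0,1]:\ \mbox{for some }u\in[0,x),\ S\mbox{ has no zero in }
[u,x]\mbox{ and }\int_u^x\ln|S(t)|\,dt>0\Big\}.
$$
These are the times at which some earlier growth has not yet been compensated.
The set $\cE(S)$ is open in $(0,1]$ and contains every $x>0$ with $|S(x)|>1$.
Put
\begin{equation}\label{star}
\vs_*(S)=\int_{(0,1]\setminus\cE(S)}(1-S^2(x))\,dx .
\end{equation}
If $S$ has no zeros, the integral is over the points at which
$x\mapsto\int_0^x\ln|S|$ equals its running minimum. Zeros enter the definition
because a zero at a design point restarts the process.

\begin{proposition}\label{Pr.lim}
Let $S_0\in H^k$.

{\rm(a)} If $|S_n-S_0|_*\to0$, then $\limsup_n\vs_n(S_n)\le\vs_*(S_0)$.

{\rm(b)} There is a sequence with $\|S_n-S_0\|_k\to0$ and
$\vs_n(S_n)\to\vs_*(S_0)$.
\end{proposition}

The proof is in the Appendix. We deduce the exact local minimax risk at every
function.

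\begin{theorem}\label{Th.loc}
Let $k>1/2$, $r>0$, $S_0\in H^k$ and
$\mathcal V_\rho=\{S\in\cW_{k,r}(S_0):|S-S_0|_*\le\rho\}$. Then
\begin{align*}
\lim_{\rho\to0}\liminf_{n\to\infty}n^{k_1}\inf_{\wh S_n}
\sup_{S\in\mathcal V_\rho}\cR^*(\wh S_n,S)
&=\lim_{\rho\to0}\limsup_{n\to\infty}n^{k_1}
\sup_{S\in\mathcal V_\rho}\cR^*(\wh S_*,S)\\
&=\mathbf l_k(r)\,\vs_*(S_0)^{2k/(2k+1)} .
\end{align*}
\end{theorem}

\begin{proof}
Proposition \ref{Pr.lim}(a) gives
$\lim_{\rho\to0}\limsup_n\sup_{\mathcal V_\rho}\vs_n\le\vs_*(S_0)$, so the upper
bound follows from Theorem \ref{Th.up}. The lower bound is trivial if
$\vs_*(S_0)=0$. Otherwise apply Theorem \ref{Th.low} to the sequence of
Proposition \ref{Pr.lim}(b), with $r'<r$ and $\rho/2$ in place of $r$ and
$\rho$. Then $\mathcal U_n\subset\mathcal V_\rho$ for large $n$, and we let
$r'\to r$.
\end{proof}

\begin{remark}
If $|S|_*\le1$, then $\cE(S)$ is empty and \eqref{star} is the integral in
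\eqref{old}. On the stability set of \cite{ABP21}, iterating \eqref{rec} shows
that $\vs_n(S)$ converges to this integral uniformly. The class of \cite{ABP21}
is thus contained in $\cW^\gamma_{k,r}$ for a constant sequence $\gamma_n$, and
on that class the two normalizations are equivalent.
\end{remark}

\begin{remark}
Let $S=\sum_i\beta_i\psi_i$ for an orthonormal basis $(\psi_i)$ of $L_2[0,1]$,
and put $\wh\beta_{*,i}=(\wh S_*,\psi_i)$. By Parseval's identity, all the
results above hold for the estimation of $\beta$ in $\ell_2$. They require
neither the dimension, nor sparsity, nor stability.
\end{remark}

\section{Examples}\label{sec:Ex}

{\em Time reversal.} Let $S_\pm(x)=\exp(\pm\sin2\pi x)$, so that
$S_-(x)=S_+(1-x)$. Each function is stable on one half of the interval and
explosive on the other. Since $\int_0^x\ln S_+>0$ for $0<x<1$, we have
$$
\vs_*(S_+)=0,\qquad\mbox{whereas}\qquad
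\vs_*(S_-)=\int_0^{1/2}\big(1-e^{-2\sin2\pi x}\big)\,dx>0 .
$$
So the local Pinsker constant vanishes at $S_+$ and is positive at $S_-$. In
particular, no functional of the form $\int_0^1F(S(x))\,dx$ can give the
constant in general.

\medskip\noindent
{\em Approach to the unit root.} Let $\gamma_n\to0$ satisfy $\mathbf H_2$, and
let $0<c<1$. For the constant function $S_n=\sqrt{1-c\gamma_n}$, Lemma
\ref{Le.v}(a,b) gives $\vs_n(S_n)\sim c\gamma_n$. Letting $c\to1$, we see from
Theorems \ref{Th.low} and \ref{Th.up} that the minimax risk over
$\{S\in\cW_{k,r}(1):\vs_n(S)\le\gamma_n\}$ is asymptotic to
$\mathbf l_k(r)(\gamma_n/n)^{k_1}$. The procedure \eqref{proc} attains this
faster rate, with the exact constant, without knowing $\gamma_n$.

\section{The van Trees inequality}\label{sec:VT}

In this section the noise has law $\p_0$. For $l\ge1$ put
$\phi_l(x)=\sqrt2\cos2\pi lx$ and $\phi_{-l}(x)=\sqrt2\sin2\pi lx$. Let
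$\cL\subset\{l:0<|l|<n/2\}$, let $S$ and $\chi$ be continuous, and set
$$
S_z=S+\chi\sum_{l\in\cL}z_l\,\phi_l .
$$
The $z_l$ are independent, with compactly supported $C^1$ prior densities
$\varrho_l$. We write $\wt\E$ for the expectation over both the prior and the
observations.

\begin{lemma}\label{Le.VT}
Let $c>0$ and $s_l>0$. Suppose that $\int\dot\varrho_l^2/\varrho_l\le c\,s_l^{-2}$
for all $l$, and that $\chi^2(x_j)\,v_{j-1}(S_z)\le c$ for all $j$ and all $z$
in the support of the prior. Then every estimator satisfies
$$
\wt\E\,\|\wh S_n-S_z\|^2\ge\frac{\Sigma}c,\qquad\mbox{where}\quad
\Sigma=\sum_{l\in\cL}\frac{\|\chi\phi_l\|^2}{n+s_l^{-2}} .
$$
\end{lemma}

\begin{proof}
We may assume that the left side is finite. The logarithmic derivative of the
joint density with respect to $z_l$ is
$$
U_l=\sum_{j=1}^n\chi(x_j)\phi_l(x_j)\,y_{j-1}\,\xi_j
+\frac{\dot\varrho_l(z_l)}{\varrho_l(z_l)} .
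$$
Given $z$, the sum is a centered martingale. Since
$\sum_j\phi_l(x_j)\phi_{l'}(x_j)=n\Ind_{\{l=l'\}}$, we get for all real $c_l$
$$
\wt\E\Big(\sum_lc_lU_l\Big)^2\le c\sum_lc_l^2\,(n+s_l^{-2}).
$$
Put $G(x)=\sum_lU_l\,\chi(x)\phi_l(x)/(n+s_l^{-2})$. Applying this bound at each
$x$ gives $\wt\E\|G\|^2\le c\Sigma$. Integration by parts in $z_l$ gives
$\wt\E\,(\wh S_n-S_z,\chi\phi_l)\,U_l=\|\chi\phi_l\|^2$, and hence
$\wt\E\,(\wh S_n-S_z,G)=\Sigma$. The Cauchy--Schwarz inequality completes the
proof.
\end{proof}

\section{Lower bound}\label{sec:Low}

For a noise level $s>0$, Pinsker's cutoff frequency is
$$
D(r,s)=\Big(\frac{(k+1)(2k+1)\,r}{2k\,(2\pi)^{2k}\,s}\Big)^{1/(2k+1)}.
$$
Direct calculation shows that $D=D(r,s)$ satisfies
\begin{equation}\label{D}
\frac r{(2\pi D)^{2k}}=\frac{2k\,sD}{(k+1)(2k+1)}
\qquad\mbox{and}\qquad
\frac{2k}{k+1}\,sD=\mathbf l_k(r)\,s^{k_1}.
\end{equation}

\subsection{Proof of Theorem \ref{Th.low}}

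It suffices to bound $\cR_{\p_0}$. Fix $0<\e<1/4$; the constants below may depend
on $\e$. Fix $\beta>0$ with $2\beta<1/(2k+1)$ and $\beta<1/2-1/(2k+1)$. Put
$N=\lfloor n^\beta\rfloor$ and $v_j=v_j(S_n)$.

\medskip\noindent{\em Step 1: the modulating function.}
Let $K_\nu=[(\nu-1)/N,\nu/N]$ for $1\le\nu\le N$. Let $g_\nu$ and $\bar g_\nu$
be the minimum and the maximum of $1/v_j$ over $j\ge1$ with $x_j\in K_\nu$. Take
$2\le\nu<N$, $x_j\in K_\nu$ and $x_{j'}\in K_{\nu+1}$. Lemma \ref{Le.v}(a) with
$p=\lfloor n/N\rfloor$, Lemma \ref{Le.v}(b) and the H\"older property give
$$
\frac1{v_j}\le(1-S_n^2(x_j))_++CN^{-\alpha},\qquad
\frac1{v_{j'}}\ge\min\Big(\frac1{v_j},\,1-S_n^2(x_j)-CN^{-\alpha}\Big).
$$
As also $1/v_{j'}\ge0$, it follows that $g_{\nu+1}\ge\bar g_\nu-CN^{-\alpha}$.
Therefore
$$
\frac1N\sum_\nu g_\nu\ge\vs_n(S_n)-CN^{-\alpha}.
$$
Take a $C^\infty$ function $0\le\psi\le1$ with compact support in $(0,1)$ and
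$\|\psi\|^2\ge1-\e$. Put
$$
\chi(x)=\sum_{\nu=1}^N\Ind_{\{g_\nu\ge1/N\}}\,\sqrt{g_\nu}\;\psi(Nx-\nu+1),
\qquad \vs=\|\chi\|^2 .
$$
Since $N^{-\alpha}=o(\vs_n(S_n))$, for large $n$ we have
$(1-2\e)\vs_n(S_n)\le\vs\le1$. Also, for large $n$, if $\chi(x_j)\ne0$ then
$j\ge2$ and $x_{j-1},x_j$ lie in the same $K_\nu$. Hence
\begin{equation}\label{chi}
0\le\chi\le1,\qquad \chi^2(x_j)\,v_{j-1}\le1,\qquad
v_{j-1}\le N\ \mbox{ whenever }\chi(x_j)\ne0 .
\end{equation}

\noindent{\em Step 2: the prior.}
Let $D=D((1-\e)r,\vs/n)$, so that $D=n^{1/(2k+1)+o(1)}$. Put
$$
\cL=\{l:\e D\le|l|<D\},\qquad s_l^2=\frac{(D/|l|)^k-1}n,\qquad
T=\sum_{l\in\cL}s_l\eta_l\phi_l,\qquad f=\chi T .
$$
Here the $\eta_l$ are i.i.d.\ with a compactly supported $C^1$ density, mean $0$,
variance $1$ and Fisher information at most $1+\e$. A smoothly truncated and
rescaled Gaussian density has these properties; see \cite[Lemma A.1]{ABP21}. The
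prior is the law of $S=S_n+f$. Surely,
\begin{equation}\label{size}
\|f\|^2\le\|T\|^2\le C_1D/n\qquad\mbox{and}\qquad |f|_*\le CD/\sqrt n=o(1/N).
\end{equation}
By \eqref{chi}, $\max_j|S^2(x_j)-S_n^2(x_j)|\,v_{j-1}=o(1)$. Lemma
\ref{Le.v}(c) now shows that $v_j(S)=(1+o(1))v_j$, uniformly in $j$ and on the
support of the prior. Thus, for large $n$, Lemma \ref{Le.VT} applies with
$c=1+\e$, and $S\in\mathcal U_n$ whenever $\|f\|_k^2\le r$.

\medskip\noindent{\em Step 3: the Sobolev constraint.}
Let $\chi_1=\sum_{|p|\le N^2}(\chi,e_p)e_p$. For every integer $q$ and
$|p|>N^2$, integration by parts gives
$|(\chi,e_p)|\le C_q(N/|p|)^q\le C_q|p|^{-q/2}$. Also
$\|e_pT\|_k\le C(|p|+D)^k\|T\|$. Taking $q$ large, we get
$\|(\chi-\chi_1)T\|_k\to0$ uniformly.

Next, $\|\chi_1T\|_k^2$ is a nonnegative quadratic form in $(\eta_l)$; denote
its matrix by $A$. Since $N^2=o(D)$, we obtain from \eqref{D}
\begin{align*}
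\operatorname{tr}A&=\sum_{l\in\cL}s_l^2\sum_{|p|\le N^2}a_{l+p}|(\chi,e_p)|^2
\le(1+o(1))\,\vs\sum_{l\in\cL}s_l^2(2\pi|l|)^{2k}\\
&\le(1+o(1))\,\frac{2\vs D}n\,(2\pi D)^{2k}\int_0^1(t^k-t^{2k})\,dt
=(1-\e+o(1))\,r .
\end{align*}
Moreover $\|\chi_1T\|_k^2\le CD^{2k}\|T\|^2$, because $\chi_1$ is uniformly
bounded and $\chi_1T$ has degree at most $2D$. So the operator norm of $A$ is at
most $CD^{2k}/n\le C/(\vs D)$. The variance of the form is then at most
$C\operatorname{tr}A^2\le C/(\vs D)$. By Chebyshev's inequality,
\begin{equation}\label{out}
\P(\|f\|_k^2>r)\le\frac C{\vs D}=o(\vs).
\end{equation}

\noindent{\em Step 4: conclusion.}
Project $\wh S_n$ onto the ball $\{g:\|g-S_n\|^2\le C_1D/n\}$. By \eqref{size},
this does not increase the loss on the support of the prior, and the new loss is
at most $4C_1D/n$ there. Lemma \ref{Le.VT}, the identity
$\phi_l^2+\phi_{-l}^2=2$ and \eqref{out} give
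\begin{align*}
\sup_{S\in\mathcal U_n}\cR_{\p_0}(\wh S_n,S)
&\ge\frac{\vs}{(1+\e)n}\sum_{l\in\cL}\Big(1-\frac{|l|^k}{D^k}\Big)
-o\Big(\frac{\vs D}n\Big)\\
&\ge\frac{2\vs D}{(1+\e)n}\Big(\frac k{k+1}-\e-o(1)\Big).
\end{align*}
It remains to use \eqref{D} and $\vs\ge(1-2\e)\vs_n(S_n)$, and to let $\e\to0$.
\qed

\subsection{Proof of Theorem \ref{Th.nec}}

There is $b>0$ such that $\gamma_n\le n^{-b}$ along a subsequence, to which we
restrict attention. Choose an integer $k\ge2$ with $2/(2k-1)<b$. For a constant
$A\ge1$ put $t=(A/n)^{1/(2k-1)}$. Then $nt^2\ge n^{1/3}$ and $\gamma_n=o(t^2)$.

Take a smooth $1$-periodic $g$ with $g(x)=x$ on $[0,1/4]$ and
$\int_0^xg\ge x^2/2$ on $[0,1]$. Take a smooth $\psi\ge0$ with compact support
in $(0,1/2)$ and $\|\psi\|=1$. On $[0,1]$ define
$$
S^{(0)}=e^{g-t},\qquad S^{(1)}=S^{(0)}+f,\qquad f(x)=t^{k-1/2}\psi(x/t).
$$
Then $\|f\|=t^k$ and $|f|_*=o(t)$. For some $r$ not depending on $A$ and all
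large $n$, we have $S^{(0)}\in\cW_{k+1,r}$ and $S^{(1)}\in\cW_{k,r}$.

The following bounds hold for both functions when $n$ is large.
\begin{itemize}
\item On $[0,t/2]$ we have $S^2\le1-t/2$. By Lemma \ref{Le.v}(b), $v_j\le2/t$
for $x_j\le t/2$.
\item On $[0,4t]$ we have $S^2\ge1-2t$. By Lemma \ref{Le.v}(a),
$1/v_j\le2t+1/j$ for $0<x_j\le4t$.
\item For $x_j>4t$ we have
$v_j\ge\prod_{i=2}^jS^2(x_i)\ge\exp(n(x_j^2-2tx_j)-C)\ge n$.
\end{itemize}
Hence $t^2/5\le\vs_n(S^{(i)})\le9t^2$ for $i=0,1$. In particular
$\vs_n(S^{(i)})\ge\gamma_n$.

Suppose that \eqref{nec} holds. Since $t^2/n=t^{2k+1}/A$, there is $C_2$, not
depending on $A$, such that for large $n$
$$
\cR_{\p_0}(\wh S_n,S^{(1)})\le C_2A^{-k_1}t^{2k},\qquad
\cR_{\p_0}(\wh S_n,S^{(0)})=o(t^{2k}).
$$
Fix $A$ with $4C_2A^{-k_1}\le1/2$. Let $\P_i$ be the law of the data under
$(\p_0,S^{(i)})$, and let $\Omega=\{\|\wh S_n-S^{(1)}\|<t^k/2\}$. By Markov's
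inequality, $\P_1(\Omega)\ge1/2$ and $\P_0(\Omega)\to0$. The Kullback--Leibler
divergence of $\P_1$ from $\P_0$ is at least
$\P_1(\Omega)\ln(1/\P_0(\Omega))-\ln2$, so it tends to infinity. But it equals
$$
\frac12\sum_{j=1}^nf^2(x_j)\,v_{j-1}(S^{(1)})\le Cnt^{2k-1}=CA,
$$
which is a contradiction. \qed

\section{Upper bound}\label{sec:Up}

In this section we write $\E$ for $\E_{\p,S}$.

\subsection{Proof of Proposition \ref{Pr.var}}

We may assume that $\e\le1/2$ and $b<1/4$. Put $\ell=\lfloor\delta m\rfloor$,
$\eta=\ell/m$ and $N=\lfloor n/\ell\rfloor$. Apply Lemma \ref{Le.cell} to the
sets $J_i=\{(i-1)\ell+1,\dots,i\ell\}$, $1\le i\le N$, and write $G_i=G_{J_i}$.
For large $n$ we have $1/\ell\le G_i\le2$. With probability at least $1-1/n$,
\begin{equation}\label{good}
\sum_{j\in J_i}y_j^2\ge\ell/G_i\qquad\mbox{for all }1\le i\le N .
\end{equation}
We work on this event. Distinguishing whether or not the cap in \eqref{R} is
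reached during the $\ell$ steps concerned, we get
$$
R_{i\ell+1}\ge e^{-\eta}\min\big(n^2,\ R_{(i-1)\ell+1}+\ell/G_i\big).
$$
Put $X_i=m/R_{i\ell+1}$, so that $X_0\le1/n$. By the Cauchy--Schwarz inequality,
$(1/X+\eta/G)^{-1}\le(X+\eta G)/(1+\eta)^2$. Also $m/n^2\le\eta G_i/(1+\eta)^2$.
Therefore
$$
X_i\le q\,(X_{i-1}+\eta G_i),\qquad
q=\frac{e^\eta}{(1+\eta)^2}=1-\eta+O(\eta^2).
$$
Iterating and using $\eta\to0$, we find
$$
\max_{0\le i\le N}X_i\le2+o(1),\qquad
\sum_{i=0}^NX_i\le\frac C{\eta n}+(1+o(1))\sum_{i=1}^NG_i .
$$
For $i\ell<j\le(i+1)\ell$ we have $m/R_j\le e^\eta X_i\le4$. So \eqref{good}
implies $\Gamma$, which proves the first claim.

By \eqref{tele} with $i=0$ and $i'=n$,
$$
n\sigma^2\le\frac Cn+\frac{1+o(1)}n\sum_{j=1}^n\frac m{R_j}
\le\frac Cn+(1+o(1))\,\frac\ell n\sum_{i=1}^NG_i .
$$
Since $\ell/n\le h$, the oscillation $\omega_{J_i}$ in Lemma \ref{Le.cell} is at
most $2\omega_S(x)$ for every $x\in((i-1)\ell/n,i\ell/n]$. Hence
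$$
\frac\ell n\sum_{i=1}^NG_i\le(1+\e)\Big(\vs_n(S)+80\,\|\omega_S\|
+\frac{40\,n^b}\ell\Big).
$$
Outside the event \eqref{good} we use $n\sigma^2\le C$. The second claim now
follows from \eqref{varpi}, because $\e$ and $b$ are arbitrary. \qed

\subsection{Proof of Theorem \ref{Th.or}}

{\em Step 1: the noise in a block.}
Let $T$ be a real trigonometric polynomial of degree at most $2d$. Since
$dh\le3\delta$, we have $h\|\dot T\|\le\|T\|$ for large $n$. If $T$ is
nonrandom, then $(Z,T)$ is a martingale sum, and \eqref{bessel} gives
\begin{equation}\label{lin}
\E(Z,T)^2\le C\|T\|^2/n .
\end{equation}
Let $B$ be a block or $B_*$. Put $\varphi_j=\Pi_B\Ind_{I_j}/|I_j|$ and
$M_j=\sum_{i\le j}w_i\xi_i\varphi_i$, so that $M_n=\Pi_BZ$. For $l\in B$ we have
$|l|\,|I_j|\le4dh\le12\delta$. Thus, for large $n$ and nonempty $I_j$,
$$
(1-\delta)|B|\le\|\varphi_j\|^2
=\sum_{l\in B}\Big(\frac{\sin\pi l|I_j|}{\pi l|I_j|}\Big)^2\le|B| .
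$$
Write $z_B=\|\Pi_BZ\|^2$ and $\wt\sigma^2=\sum_jw_j^2\xi_j^2$, and note that
$\E\wt\sigma^2\le\E\sigma^2$. Expanding $\|M_n\|^2$, we get
\begin{equation}\label{quad}
(1-\delta)|B|\,\wt\sigma^2+Q_B\le z_B\le|B|\,\wt\sigma^2+Q_B,\qquad
Q_B=2\sum_{j=1}^nw_j\,\xi_j\,(M_{j-1},\varphi_j).
\end{equation}
Here $\E Q_B=0$, and $(M_{j-1},\varphi_j)$ is the mean of $M_{j-1}$ over $I_j$.
Apply \eqref{bessel} with $T_j=M_{j-1}$, and then Doob's inequality at each point
$u$. This gives
$$
\E Q_B^2\le\frac Cn\,\E\big(\|M_n\|^2+h^2\|\dot M_n\|^2\big)
\le\frac{C|B|}n\,\E\sum_{j=1}^nw_j^2 .
$$
The same argument applies to the predictable weights
$w_j\Ind_{\{w_1^2+\dots+w_j^2\le s\}}$. It gives
$\E Q_B^2\Ind_{\{\sigma^2\le s\}}\le C|B|s/n$ for all $s>0$. As
$n^{-2}\le\sigma^2\le C/n$, summing over dyadic $s$ yields
$\E(Q_B^2/\sigma^2)\le C|B|(\ln n)/n$. So, with
$\mu_B=Q_B^2/(\delta|B|\sigma^2)$,
\begin{equation}\label{mu}
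|Q_B|\le\delta|B|\sigma^2+\mu_B,\qquad \E\mu_B\le\frac{C\ln^2n}n .
\end{equation}

\noindent{\em Step 2: an ideal threshold.}
Let $\check\sigma^2=z_{B_*}/((1-\delta)|B_*|)+3\delta\sigma^2$. From \eqref{quad}
and \eqref{mu} we get
$\check\sigma^2\ge\wt\sigma^2+\delta\sigma^2-2\mu_{B_*}/|B_*|$ and
$\E\check\sigma^2\le(1+2\delta)\E\wt\sigma^2+3\delta\E\sigma^2$. Hence, for every
block $B$,
\begin{equation}\label{thr}
z_B-|B|\check\sigma^2\le\mu_B+2\mu_{B_*},\qquad
\E\big(|B|\check\sigma^2-z_B\big)\le6\delta|B|\,\E\sigma^2 .
\end{equation}

\noindent{\em Step 3: an ideal estimator.}
For $u>0$ put $F(X,u)=(1-u^2/\|X\|^2)_+X$. The scalar factor minimizes
$(1-\lambda)^2\|X\|^2+2\lambda u^2$ over $\lambda\in[0,1]$. Write
$\Pi_BZ=\zeta_B'+\zeta_B''$, where $\zeta_B'$ is the projection onto the span of
$\Pi_BS$. By \eqref{lin}, $\E\|\zeta'_B\|^2\le C/n$. Put
$$
X_B=\Pi_BS+\zeta_B'',\qquad z''_B=\|\zeta_B''\|^2=z_B-\|\zeta'_B\|^2,\qquad
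\check S=\sum_BF\big(X_B,|B|^{1/2}\check\sigma\big).
$$
By orthogonality,
$$
\|\lambda X_B-\Pi_BS\|^2=(1-\lambda)^2\|\Pi_BS\|^2+\lambda^2z_B''
=(1-\lambda)^2\|X_B\|^2+(2\lambda-1)z_B'' .
$$
The minimizing property therefore gives, for every $\lambda\in[0,1]$,
$$
\|\Pi_B(\check S-S)\|^2\le(1-\lambda)^2\|\Pi_BS\|^2+\lambda^2z''_B
+2\lambda\big(|B|\check\sigma^2-z''_B\big)+2\big(z''_B-|B|\check\sigma^2\big)_+ .
$$
By \eqref{quad}--\eqref{thr}, the expectation of the right side is at most
\begin{equation}\label{blk}
(1-\lambda)^2\|\Pi_BS\|^2+(\lambda^2+12\delta\lambda)\,|B|\,\E\sigma^2
+\frac{C\ln^2n}n .
\end{equation}

\noindent{\em Step 4: comparison.}
The map $F$ is continuous and vanishes for $\|X\|\le u$. For $\|X\|>u$ its
derivatives in $X$ and in $u$ have norm at most $2$. So it is $2$-Lipschitz in
each argument. On $\Gamma$, by \eqref{reg},
$$
\Pi_BY-X_B=\Pi_B\varpi+\zeta'_B,\qquad
(\wh\sigma-\check\sigma)^2\le\frac{2\|\Pi_{B_*}(S+\varpi)\|^2}{|B_*|}.
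$$
We have $\sum_B|B|\le2|B_*|$ and
$\sum_{|l|>d}|\theta_l|^2\le Cd^{-2k}\le Cn^{-\kappa}\ln^4n$. Together with
\eqref{varpi}, this gives
$\E\|\wh S_*-\check S\|^2\Ind_\Gamma\le Cn^{-\kappa}\ln^4n$. Finally,
$$
\|\wh S_*-S\|^2\le(1+\delta)\|\check S-S\|^2
+(1+\delta^{-1})\|\wh S_*-\check S\|^2\Ind_\Gamma+\|S\|^2\Ind_{\Gamma^c}.
$$
Sum \eqref{blk} over the at most $C\ln^2n$ blocks, add
$\sum_{|l|>d}|\theta_l|^2$, and use $\P(\Gamma^c)\le1/n$. \qed

\subsection{Proof of Theorem \ref{Th.up}}

Take $\cK=\cW_{k,r}(S_0)$, $\e\le1$ and $b<\kappa/2$. Put
$$
s=\frac{(1+\e)\vs_n(S)+n^{b-\kappa/2}}n,\qquad D=D(r,s).
$$
By Proposition \ref{Pr.var}, $\E\sigma^2\le s$ for all $\p\in\cP_n$. Since
$s\le3/n$, we have $D\ge n^{1/(2k+1)}/C$. Let $\bar l$ be the largest element of
the block containing $l$, so that $|l|\le\bar l\le(1+\delta)|l|$. We apply
Theorem \ref{Th.or} with
$$
\lambda_l=1\ \mbox{ if }\bar l\le\ln n,\qquad
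\lambda_l=\big(1-(\bar l/D)^k\big)_+\ \mbox{ otherwise}.
$$
The tails of the series $\|S_0\|_k^2$ tend to zero, and $a_l\sim(2\pi|l|)^{2k}$.
Therefore
$$
\sum_{|l|\le d}(1-\lambda_l)^2|\theta_l|^2\le\frac{(1+\delta)^{2k}}{D^{2k}}
\sum_{|l|>(\ln n)/2}|l|^{2k}|\theta_l|^2\le\frac{(1+o(1))\,r}{(2\pi D)^{2k}} .
$$
Further,
$$
\sum_{|l|\le d}(\lambda_l^2+12\delta\lambda_l)\le(2+o(1))\,D\int_0^1(1-t^k)^2dt
=\frac{(1+o(1))\,4k^2D}{(k+1)(2k+1)} .
$$
By \eqref{D} we obtain
$$
\cR^*(\wh S_*,S)\le(1+o(1))\,\mathbf l_k(r)\,s^{k_1}+Cn^{-\kappa}\ln^5n .
$$
The inequality $(1+\kappa/2)k_1\ge\kappa$ is equivalent to $2k\ge\kappa(k+1)$,
which holds. Hence $s^{k_1}\le(1+\e)(\vs_n(S)/n)^{k_1}+n^{b-\kappa}$. Since $\e$
and $b$ are arbitrary, the theorem follows. \qed

\appendix
\section{Appendix}

\subsection{Properties of the second moments}

\begin{lemma}\label{Le.v}
For any function $S$ the sequence \eqref{rec} has the following properties.

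{\rm(a)} $1/v_j\le\max_{j-p<i\le j}(1-S^2(x_i))_++1/p$ for $1\le p\le j$.

{\rm(b)} $1/v_{j'}\ge\min\big(1/v_j,\ \min_{j<i\le j'}(1-S^2(x_i))\big)$ for
$1\le j\le j'$.

{\rm(c)} If $|\wt S^2(x_j)-S^2(x_j)|\,v_{j-1}\le\eta<1$ for all $j$, then
$v_j/(1+\eta)\le v_j(\wt S)\le v_j/(1-\eta)$ for all $j$.
\end{lemma}

\begin{proof}
(a) Let $g\in[0,1]$ be the maximum. Then
$v_j\ge\sum_{i=0}^{p-1}(1-g)^i\ge p/(1+pg)$, because $(1-g)^p\le1/(1+pg)$.

(b) If $g>0$, $v_{i-1}\le1/g$ and $S^2(x_i)\le1-g$, then $v_i\le1/g$.

(c) Use induction and the identities
$1+(v_j-1\pm\eta)/(1\mp\eta)=v_j/(1\mp\eta)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Pr.lim}]
We use the formula $\vs_n(S_n)=\int_0^1dx/v_{\lceil nx\rceil}$, where
$v_j=v_j(S_n)\ge1$.

(a) For $x>0$, Lemma \ref{Le.v}(a) gives
$\limsup_n1/v_{\lceil nx\rceil}\le(1-S_0^2(x))_+$. If $x\in\cE(S_0)$ and $u$ is
as in the definition of this set, then
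$$
v_{\lceil nx\rceil}\ge\prod_{i=\lceil nu\rceil+2}^{\lceil nx\rceil}S_n^2(x_i)
=\exp\Big(2n\int_u^x\ln|S_0|+o(n)\Big)\to\infty .
$$
Fatou's lemma gives the claim.

(b) Fix $0<\e<1$. Cover $[0,1]$ by finitely many closed subintervals on each of
which $S_0$ oscillates by at most $1$. In each subinterval that contains a zero
of $S_0$ take the leftmost zero, and let $\mathcal Z$ be the set of these points
that lie in $(0,1)$. For $z\in\mathcal Z$ choose smooth functions $\psi_z$ with
disjoint supports in $(0,1)$ and with $\psi_z=1$ near $z$. Put
$$
S_n=(1-\e)\Big(S_0-\sum_{z\in\mathcal Z}S_0(x_{\lceil nz\rceil})\,\psi_z\Big).
$$
Then $S_n\to(1-\e)S_0$ in $H^k$. For large $n$ and $z\in\mathcal Z$ we have
$S_n(x_{\lceil nz\rceil})=0$, and so $v_{\lceil nz\rceil}=1$.

Fix $x\in(0,1)\setminus(\cE(S_0)\cup\mathcal Z)$, so that $|S_0(x)|\le1$. Let
$z$ be the largest point of $\mathcal Z\cup\{0\}$ below $x$. We claim that
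$\int_u^x\ln|S_0|\le0$ for all $u\in[z,x)$, the value $-\infty$ being allowed.
If $S_0$ has no zero in $[u,x]$, this holds because $x\notin\cE(S_0)$. Otherwise
let $z'$ be the last zero in $[u,x]$. The integral over $[z',x]$ is nonpositive
by a passage to the limit, and $|S_0|\le1$ on $[z,z']$ by the choice of
$\mathcal Z$. This proves the claim.

For $\eta>0$ let $A_\eta(u)$ be the mean of $\ln((1-\e)|S_0|+\eta)$ over $[u,x]$,
extended by continuity to $u=x$. These functions are continuous on $[z,x]$, and
as $\eta\downarrow0$ they decrease to a limit not exceeding $\ln(1-\e)$. By
compactness, $A_\eta\le-c$ on $[z,x]$ for some $\eta,c>0$. Put
$j=\lceil nx\rceil$ and $j_0=\max(1,\lceil nz\rceil)$. For large $n$ we have
$|S_n|\le(1-\e)|S_0|+\eta$, and uniform continuity gives
$$
P_i:=\prod_{s=i+1}^jS_n^2(x_s)\le e^{-c(j-i)}\qquad\mbox{for all }j_0\le i\le j .
$$
Now $v_j=v_{j_0}P_{j_0}+\sum_{j_0<i\le j}P_i$ and $v_{j_0}\le C$. By dominated
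convergence,
$$
1/v_j\to1-(1-\e)^2S_0^2(x)\ge1-S_0^2(x).
$$
Hence $\liminf_n\vs_n(S_n)\ge\vs_*(S_0)$. To finish, let $\e=\e_n$ tend to zero
sufficiently slowly and use (a).
\end{proof}

\subsection{Properties of Sobolev functions}

The next lemma is a standard type of bound for the averaged modulus of
smoothness \cite{SP88}.

\begin{lemma}\label{Le.mod}
For $S\in\cK$ we have $\|\omega_S\|\le Ch^\kappa\ln n$.
\end{lemma}

\begin{proof}
For $\nu\ge1$ let $T=\sum_{2^{\nu-1}\le|l|<2^\nu}\theta_le_l$. Then
$\|T\|\le C2^{-\nu\kappa}$ and $\|\dot T\|\le C2^{\nu(1-\kappa)}$. We have
$$
\omega_T(x)\le\int_{x-h}^{x+h}|\dot T|\,du\qquad\mbox{and}\qquad
\omega_T^2(x)\le4\int_{x-h}^{x+h}\Big(\frac{T^2}{2h}+2|T\dot T|\Big)du .
$$
Use the first bound when $2^\nu h\le1$ and the second otherwise. This gives
$\|\omega_T\|\le C2^{-\nu\kappa}\min(2^\nu h,(2^\nu h)^{1/2})$. Since
$1/2<\kappa\le1$, the sum over $\nu$ is at most $Ch^\kappa\ln(1/h)$.
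\end{proof}

\subsection{Technical lemmas}

In this subsection $0<\e\le1/2$ and $0<b<1/4$ are fixed, $L=n^b$ and
$\ell=\lfloor\sqrt n/\ln n\rfloor$. The first lemma shows that a very large
second moment forces a large observation, even for discrete noise.

\begin{lemma}\label{Le.small}
For large $n$, if $S\in\cK$, $1\le j\le n$ and $v_j\ge e^L$, then
$\P_{\p,S}(|y_j|\le n)\le n^{-2}$.
\end{lemma}

\begin{proof}
Put $A=n^{b/4}$, $\pi_0=\P(|\xi_1|>A)$ and
$\pi_1=\sup_z\P(|\xi_1|\le A,\ |\xi_1-z|\le1/2)$. The supremum may be restricted
to $|z|\le A$. For such $z$,
$$
1\le\E(\xi_1-z)^2\le\frac14+4A^2\,\P\big(|\xi_1|\le A,\ |\xi_1-z|>1/2\big)
+4\,\E\xi_1^2\Ind_{\{|\xi_1|>A\}} .
$$
By $\mathbf H_1$ it follows that $\pi_0+\pi_1\le1-1/(8A^2)$ for large $n$.

Write $y_j=c_1S(x_1)y_0+\sum_{i=1}^jc_i\xi_i$, where
$c_i=\prod_{s=i+1}^jS(x_s)$. Let $q=\lfloor L/(5\ln n)\rfloor$. Since
$v_j\le(n+C)\max_ic_i^2$, we have $\max_i|c_i|\ge n^{2q}$. Also $c_j=1$ and
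$|c_{i-1}|\le|S|_*|c_i|$. Hence there are distinct indices $i_1,\dots,i_q$ with
$$
n^{2\nu}\le|c_{i_\nu}|\le n^{2\nu+1},\qquad 1\le\nu\le q .
$$
For $\mathcal T\subset\{1,\dots,q\}$ consider the event that $|y_j|\le n$ and
$\{\nu:|\xi_{i_\nu}|\le A\}=\mathcal T$. Fix all the noise variables except
$(\xi_{i_\nu})_{\nu\in\mathcal T}$. On this event each $\xi_{i_\nu}$,
$\nu\in\mathcal T$, lies in an interval of half-length
$$
n^{-2\nu}\Big(n+A\sum_{\mu<\nu}n^{2\mu+1}\Big)\le\frac{3A}n\le\frac12 ,
$$
whose center depends only on the fixed variables and on $\xi_{i_\mu}$,
$\mu>\nu$. Revealing the variables in decreasing order of $\nu$, we see that the
event has probability at most $\pi_1^{|\mathcal T|}\pi_0^{q-|\mathcal T|}$. The
sum over $\mathcal T$ is $(\pi_0+\pi_1)^q\le\exp(-q/(8A^2))\le n^{-2}$.
\end{proof}

\begin{lemma}\label{Le.const}
Let $u_i=su_{i-1}+\xi_i$ for $i\ge1$, where $\gamma=1-s^2\ge L/\ell$. For large
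$n$, uniformly in $s$ and in $u_0\in\mathbb R$,
$$
\P\Big(\sum_{i=0}^{\ell-1}u_i^2<\frac\ell{(1+\e)\gamma}\Big)\le n^{-2}.
$$
\end{lemma}

\begin{proof}
Let $K=\lceil\ln^2n\rceil$ and $M=\lfloor\ell/K\rfloor$, so that
$\gamma M\to\infty$. Put $V=\sum_{i=0}^{M-1}u_i^2$. Squaring the recursion and
summing gives
$$
\gamma V=\sum_{i=1}^M\xi_i^2+2s\sum_{i=1}^Mu_{i-1}\xi_i+(u_0^2-u_M^2).
$$
We bound the three terms in turn.
\begin{itemize}
\item The first is at least $\sum_i\xi_i^2\Ind_{\{|\xi_i|\le n^{1/8}\}}$. This
sum has mean $(1-o(1))M$ by $\mathbf H_1$, and variance at most
$Mn^{1/4}=o(M^2)$.
\item On $\{V\le M/\gamma\}$ the sum in the second term equals
$\sum_iu_{i-1}\xi_i\Ind_{\{u_0^2+\dots+u_{i-1}^2\le M/\gamma\}}$, whose second
moment is at most $M/\gamma=o(M^2)$.
\item Write $u_M=s^Mu_0+\wt u$, where $\E\wt u^2\le1/\gamma=o(M)$. Since
$s^{2M}\le1/2$, the third term is at least $-2\wt u^2$.
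\end{itemize}
Hence, for each $\e'>0$, we have $\P(\gamma V<(1-\e')M)\le\pi_n$, where
$\pi_n\to0$ does not depend on $u_0$, $s$ or $\p$.

Apply this bound, conditionally on the past, to $K$ consecutive segments of
length $M$. The probability that $\e'K$ or more of them fail is at most
$2^K\pi_n^{\e'K}\le n^{-2}$. If fewer fail, then
$\gamma\sum_{i<\ell}u_i^2\ge(1-\e')^2KM$. This exceeds $\ell/(1+\e)$ for small
$\e'$ and large $n$.
\end{proof}

\begin{lemma}\label{Le.cell}
Let $S\in\cK$ and $J=\{j_0,\dots,j_0+\ell-1\}\subset\{1,\dots,n\}$. Put
$$
\omega_J=\max_{i,j\in J}|S(x_i)-S(x_j)|,\qquad\Delta=\omega_J+\frac L\ell,\qquad
G_J=(1+\e)\Big(\frac1\ell\sum_{j\in J}\frac1{v_j}+40\Delta\Big).
$$
Then $\P_{\p,S}\big(\sum_{j\in J}y_j^2<\ell/G_J\big)\le n^{-2}$ for large $n$.
\end{lemma}

\begin{proof}
By the H\"older property, $\Delta\to0$ uniformly. If $v_j\ge e^L$ for some
$j\in J$, the claim follows from Lemma \ref{Le.small}, since
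$\ell/G_J\le\ell^2\le n^2$. So assume that $v_j<e^L$ on $J$.

Let $s_0=S(x_{j_0})$. From
$e^L>v_{j_0+\ell-1}\ge(|s_0|-\omega_J)_+^{2(\ell-1)}$ we get $|s_0|\le1+\Delta$.
Put $s=\operatorname{sign}(s_0)(|s_0|-2\Delta)_+$. Then, for $j\in J$,
$$
1-|s|\ge\Delta,\qquad|S(x_j)-s|\le3\Delta,\qquad S^2(x_j)\le s^2+7\Delta .
$$
We first show that
\begin{equation}\label{det}
1-s^2\le\frac1\ell\sum_{j\in J}\frac1{v_j}+10\Delta .
\end{equation}
We may assume that $g=1-s^2-7\Delta>0$. By \eqref{rec},
$v_{j_0+i}\le1/g+e^{L-gi}$ for $0\le i<\ell$. Thus $1/v_{j_0+i}\ge g-e^{-L}$
once $i\ge2L/g$, and
$\sum_{j\in J}1/v_j\ge\ell g-2L-1-\ell e^{-L}\ge\ell g-3L$. This gives
\eqref{det}.

Now let $u_0=y_{j_0}$ and $u_i=su_{i-1}+\xi_{j_0+i}$. The differences
$D_i=y_{j_0+i}-u_i$ satisfy $D_0=0$ and
$|D_i|\le|s|\,|D_{i-1}|+3\Delta|y_{j_0+i-1}|$ for $1\le i<\ell$. By Young's
convolution inequality,
$$
\sum_{i=0}^{\ell-1}u_i^2\le\Big(1+\frac{3\Delta}{1-|s|}\Big)^2\sum_{j\in J}y_j^2
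\le\Big(1+\frac{15\Delta}{1-|s|}\Big)\sum_{j\in J}y_j^2 .
$$
Since $1-s^2\ge\Delta\ge L/\ell$, Lemma \ref{Le.const} applies conditionally on
$y_{j_0}$. With probability at least $1-n^{-2}$ we obtain
$$
\frac\ell{\sum_{j\in J}y_j^2}\le(1+\e)(1-s^2)\Big(1+\frac{15\Delta}{1-|s|}\Big)
\le(1+\e)(1-s^2+30\Delta)\le G_J ,
$$
where the last step is \eqref{det}.
\end{proof}

\end{document}
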